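**OPTIMAL SEARCH FOR THE MAXIMUM OF A UNIMODAL FUNCTION WITH SLOPES BETWEEN KNOWN BOUNDS**

Claude

*Autonomous unpublished manuscript*

An experimenter who must locate the maximum of a unimodal function of one variable, and who knows nothing else about it, has no better deterministic guarantee than Fibonacci search. This was proved by Kiefer [1]. Following Oliver and Wilde [2], Avriel and Wilde [3] gave the exact result for $n$ evaluations kept a distance $\delta$ apart: a final interval of unit length can be reached from a starting interval of length $F_{n+1}-F_{n-1}\delta$, and from no longer one. Their $\delta$ expresses an assumption that the function is not too flat, yet their plan uses only the order of the readings. The numerical readings were put to use by Chernous'ko [4] for Lipschitz functions, and by Witzgall [5] and Orseau and Hutter [6] for concave ones. Witzgall points out that concavity gains nothing over Fibonacci search in the worst case. Chernous'ko [7] treated the search for a root when the slope is bounded both above and below, but we know of no corresponding solution for a maximum.

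The present paper supplies one for deterministic strategies, exact readings, and $\delta\le 1/4$. If the two slope bounds have ratio $K$, the Fibonacci recurrence acquires the coefficient $(K+1)/(K-1)$, and the longest starting interval becomes exponentially longer. We find this length exactly when $K\ge3$. When $K<3$ we find it within a factor $1-\delta$, and hence exactly in Kiefer's limit $\delta\to0$. In the latter range the optimality proof depends on tied readings, the case set aside in [3].

Let $0<\alpha<\beta$ be known. A function $y$ on a closed interval belongs to the class $Y$ if the interval contains a point $x^*$ such that

$$(1)\quad \alpha|x-x'|\le y(x)-y(x')\le\beta|x-x'|$$

whenever $x'\le x\le x^*$ or $x^*\le x\le x'$. Such a function has a sharp peak at $x^*$, but it need not be concave. Dividing $y$ by $\alpha$, we take $\alpha=1$ and $\beta=K$, and we write

$$(2)\quad \kappa=\frac{K+1}{K-1},\qquad \theta=\frac1\kappa .$$

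Thus $K\ge3$ means $\kappa\le2$.

A strategy $S(n,\delta)$ on $[a,b]$ is a deterministic rule that evaluates $y$ at no more than $n$ points of $[a,b]$. Each point may depend on the earlier readings, subject to

$$(3)\quad |x_i-x_j|\ge\delta\qquad(i\ne j).$$

For every $y\in Y$ the strategy must end by naming an interval of length at most $1$ that contains $x^*$. We assume $0<\delta\le1/4$ throughout. Let $D_n$ be the supremum of the lengths $b-a$ for which such a strategy exists, and define

$$(4)\quad U_{n+1}=U_n+\kappa U_{n-1}\qquad(U_0=0,\ U_1=1).$$

Our object is to prove that

$$(5)\quad D_n=U_n+U_{n-1}-\frac{K-3}{K+1}\,U_{n-1}\delta\qquad(K\ge3)$$

and

$$(6)\quad 0\le U_n+(\kappa-1)U_{n-1}-D_n\le(\kappa-2)U_{n-1}\delta\qquad(1<K<3).$$

For every $K>1$, therefore, the best asymptotic reduction per evaluation is exactly

$$\lim_{n\to\infty} D_n^{1/n}=\lambda=\tfrac12\left(1+\sqrt{1+4\kappa}\right).$$

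With ten evaluations and $\delta\to0$, Fibonacci search handles a length of $89$. The corresponding optimal lengths for $K=5$, $3$ and $2$ are $237.125$, $512$ and $2175$.

Consider first what two readings reveal. Let $x=m+s$ with $s>0$, and put $\Delta=y(x)-y(m)$. By (1), $x^*\le m$ implies $\Delta\le-s$, and $x^*\ge x$ implies $\Delta\ge s$. If $x^*=m+\xi$ with $0\le\xi\le s$, then $\xi-K(s-\xi)\le\Delta\le K\xi-(s-\xi)$, that is,

$$(7)\quad c\le\xi\le c+\theta s,\qquad c=\frac{\Delta+s}{K+1}.$$

Since $2/(K+1)=1-\theta$, there are three cases:

$$(8)\quad\begin{cases}x^*\le m+\theta s&\text{if }\Delta\le-s,\\ x^*\ge x-\theta s&\text{if }\Delta\ge s,\\ x^*\in[m+c,\ m+c+\theta s]\subset(m,x)&\text{if }|\Delta|<s.\end{cases}$$

We call the third case a *near tie*.

Given $u_0\in[0,1]$, let

$$(9)\quad u_1=1-u_0,\qquad u_{k+1}=u_k+\kappa u_{k-1},\qquad L_k=u_k+u_{k+1}.$$

The numbers $L_k$ obey the same recurrence, with $L_0=1$ and $L_1=2+(\kappa-2)u_0$. Hence

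$$(10)\quad L_{n-1}=U_n+\bigl(1+(\kappa-2)u_0\bigr)U_{n-1}.$$

The search plan keeps an interval $[\ell,r]$ containing $x^*$, initially $[a,b]$, and stops as soon as $r-\ell\le1$. It may also hold an evaluated point $m\in[\ell,r]$, the *pivot*. The distances from the pivot to $\ell$ and $r$ are its *legs*. Suppose that $k$ evaluations remain. If there is no pivot, the plan creates one by evaluating at

$$(11)\quad m=\ell+\min\{u_{k-1},\,(r-\ell)/2\}.$$

If there is a pivot, orient the line so that its legs satisfy $A=m-\ell\le B=r-m$, and evaluate at

$$(12)\quad x=m+s,\qquad s=\max\{\delta,\,B-u_k\}.$$

The interval is then reduced according to (8). The pivot stays at $m$ in the first case, moves to $x$ in the second, and is discarded after a near tie.

**Lemma 1:** If $\theta\delta\le u_0\le1-\delta$, this plan is an $S(n,\delta)$ strategy on every interval of length at most $L_{n-1}$.

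**Proof:** The hypothesis gives $\kappa u_j\ge\delta$ for $j\ge0$, and $\delta\le u_j\le u_{j+1}$ for $j\ge1$. We show by induction that the following statements hold whenever $k$ evaluations remain and the plan has not stopped. No evaluated point other than the pivot lies in $(\ell,r)$. If there is a pivot, its legs are at most $u_k$ and $u_{k+1}$ in some order. If there is none, then $k\ge1$ and $r-\ell\le L_{k-1}$. All this is true at the start.

If there is no pivot, $r-\ell>1=L_0$ forces $k\ge2$. The point (11) then has legs at least $\delta$, and at most $u_{k-1}$ and $u_k$ respectively.

If there is a pivot, $r-\ell>1$ forces $k\ge1$. Thus $A\le u_k$ and $2\delta\le1/2<B\le u_{k+1}$, so that

$$\delta\le s\le\kappa u_{k-1},\qquad \delta\le B-s\le u_k .$$

The new point therefore satisfies (3). In the first two cases of (8) the new legs are $A,\theta s$ or $B-s,\theta s$, which are at most $u_k,u_{k-1}$. After a near tie the interval has length $\theta s\le u_{k-1}$. This is at most $1$ if $k=1$, and at most $L_{k-2}$ otherwise. In every case the discarded points lie outside the new open interval. The induction is complete, and it shows that the plan stops before it needs more than $n$ evaluations. ∎

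When the legs have their full lengths $u_k$ and $u_{k+1}$, rule (12) is the symmetric rule $x=\ell+r-m$ of [2,3]. Like that rule, it tolerates readings of finite accuracy. Suppose each $\Delta$ is read with error at most $\varepsilon<\delta$, and replace the thresholds $\pm s$ in (8) by $\pm(s-\varepsilon)$. In the first case the true difference is at most $-s+2\varepsilon<s$, the second case is symmetric, and the third is a true near tie. By (7), each end point is then misplaced by at most $2\varepsilon/(K+1)$. Every new end point comes from a single comparison, so it suffices to widen the final interval by this amount at each end.

Note that near ties cannot be dismissed as lucky when $K<3$. Evaluate at $a$ and $b$. Unless a near tie occurs, (8) leaves an interval shorter by the factor $\kappa$, with an evaluated point at one end. Evaluate at its other end and repeat. Under a proviso excluding near ties, this handles the length $\kappa^{n-1}$. Since $\kappa>\lambda$ when $K<3$, such a proviso would give the wrong exponential rate.

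To bound all strategies we use two kinds of *positions*. For $A,B\ge0$, let $Q(A,B)$ consist of the functions in $Y$ on the window $[-\kappa A,\kappa B]$ that agree with $-|x|$ at both ends. Let $P(A,B)$ consist of those that also satisfy $y(0)=0$. Every member of $Q(A,B)$ satisfies

$$x^*\le y(x^*)\le-\kappa B+K(\kappa B-x^*),$$

so $x^*\le B$, and likewise $x^*\ge-A$. Both extremes occur in $P(A,B)$. For example, take $y(x)=x$ up to $B$, followed by slope $-K$.

A position is *$k$-solvable* if some rule using at most $k$ evaluations locates $x^*$ within a unit interval for all its members. Evaluations outside the window are permitted but give no information. Condition (3) is not imposed unless the rule is called *spaced*, in which case the origin counts as one of the evaluated points.

A position is $0$-solvable exactly when $A+B\le1$. Solvability is preserved by interchanging $A$ and $B$. It is also preserved by decreasing either of them, since functions on a smaller window can be extended by $-|x|$. Finally, if the first evaluation of an $S(n,\delta)$ strategy divides $[a,b]$ into lengths $A$ and $B$, then

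$$(13)\quad P(A,B)\text{ is }(n-1)\text{-solvable by a spaced rule.}$$

To see this, place that evaluation at the origin and restrict the members of $P(A,B)$ to $[-A,B]$.

**Lemma 2:** Suppose $P(A,B)$ or $Q(A,B)$ is $(k+1)$-solvable. After possibly interchanging $A$ and $B$, we can write $B=\kappa t+e$ with $t,e\ge0$ so that the following positions are $k$-solvable:

(a) in the case of $P(A,B)$, the positions $P(A,t)$, $P(t,e)$ and $Q(t/2,t/2)$;

(b) in the case of $Q(A,B)$, the positions $P(A+t,e)$ and $Q(A+w,t-w)$ for all $0\le w\le t$.

If the rule in (a) is spaced, then $\kappa t\ge\delta$ or $e=0$. Its continuation is spaced on $P(A,t)$, and also on $P(t,e)$ if $e>0$.

**Proof:** By reflection, let the first evaluation be at $x\ge0$. Put $s=\min\{x,B\}$, or $s=B$ if no evaluation is made. Let $t=\theta s$ and $e=B-s$. Translate the graphs of each listed position by $(z,z)$, as follows.

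| Position | $z$ | Translated window |
|---|---|---|
| $P(A,t)$ | $0$ | $[-\kappa A,\ s]$ |
| $P(t,e)$ | $s$ | $[0,\ s+\kappa e]$ |
| $Q(t/2,t/2)$ | $s/2$ | $[0,\ s]$ |
| $P(A+t,e)$ | $s$ | $[-\kappa A,\ s+\kappa e]$ |
| $Q(A+w,t-w)$ | $\kappa w$ | $[-\kappa A,\ s]$ |

The left end of each graph lies on the line $y=x$. Extend it along that line to $-\kappa A$. The right end is a point $(v,2z-v)$. Join it by a segment to $(\kappa B,-\kappa B)$. In every row $\kappa B-v\ge(\kappa-1)z$. Hence this segment, unless it is a single point, descends with slope of magnitude

$$1+\frac{2z}{\kappa B-v}\le1+\frac2{\kappa-1}=K.$$

The extended functions therefore belong to $Q(A,B)$, and in the first three rows to $P(A,B)$.

Within one row all the functions give the same reading at $x$. Indeed, their value at $s$ is prescribed, and if $x>s$ the translated window ends at $s=B$. The continuation of the rule after that reading thus solves the listed position in $k$ evaluations. For the last assertions, observe that $e>0$ implies $x=s=\kappa t$, so that the origin of $P(t,e)$ is then the point just evaluated. ∎

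The third row of the table is an exact tie, $y(s)=y(0)$.

Call a pair $(X,t)$ *$k$-admissible* if both $P(X,t)$ and $Q(t/2,t/2)$ are $k$-solvable. Taking $X=\max\{A,e\}$ in Lemma 2(a) shows that every $(k+1)$-solvable $P(A,B)$ has a $k$-admissible pair $(X,t)$ with

$$(14)\quad \min\{A,B\}\le X,\qquad\max\{A,B\}\le X+\kappa t.$$

We shall use the inequalities

$$(15)_k\quad X+t\le L_k,\qquad 2X+\kappa t\le L_{k+1},$$

$$(16)_k\quad A+B\le L_k,\qquad 2\max\{A,B\}+\kappa\min\{A,B\}\le L_{k+1}.$$

Because $2(X+\kappa t)+\kappa X=(2X+\kappa t)+\kappa(X+t)$, relations (14) and $(15)_k$ together imply $(16)_{k+1}$.

**Theorem 1:** Let $K\ge3$ and $0<\delta\le1/4$. Then (5) holds for every $n\ge1$, and the plan with $u_0=\theta\delta$ attains $D_n$. If $K>3$ and $n\ge2$, every strategy attaining $D_n$ evaluates the same points as this plan, up to reflection, for as long as each comparison with the pivot gives $\Delta=\pm s$.

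**Proof:** Take $u_0=\theta\delta$. By (10) the right side of (5) is $L_{n-1}$, and Lemma 1 attains this length. In view of (13), it is enough to prove $(16)_k$ for $k\ge1$ whenever $P(A,B)$ is $k$-solvable by a spaced rule. The case $n=1$ is immediate.

For $k=1$, Lemma 2 gives $X+t\le1$. If $t\ge\theta\delta$, then

$$(17)\quad 2X+\kappa t=2(X+t)-(2-\kappa)t\le2-(2-\kappa)\theta\delta=L_1,$$

so $(15)_0$ holds and $(16)_1$ follows. Otherwise $e=0$, whence $B=\kappa t<\delta\le u_1$ and $A\le1\le u_2$. The legs $u_1,u_2$ satisfy $(16)_1$ with equality, so $A,B$ satisfy both its inequalities strictly.

Assume the claim for some $k\ge1$, and apply Lemma 2 to a position that is $(k+1)$-solvable by a spaced rule. Then $P(X,t)$ is $k$-solvable by a spaced rule and satisfies $(16)_k$. Since $\kappa\le2$,

$$2X+\kappa t\le2\max\{X,t\}+\kappa\min\{X,t\}.$$

This gives $(15)_k$, hence $(16)_{k+1}$, and (5) is proved.

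Now let $\kappa<2$. Equality in the second part of $(16)_k$ requires equality throughout (14) and $(15)_{k-1}$, and so implies equality in the first part. Suppose that $A+B=L_k$ with $k\ge1$. Since $A+B=A+e+\kappa t$, we must have $A=e=X$ and $2X+\kappa t=L_k$. We also have $X+t=L_{k-1}$. This follows from (17) if $k=1$, and otherwise from the observation just made, applied to $P(X,t)$.

These two equations have the single solution $X=u_k$, $t=u_{k-1}$. Thus the legs and the next evaluation are those of the plan. The readings $\Delta=-s$ and $\Delta=s$ lead to $P(A,t)$ and $P(t,e)$, each with leg sum $L_{k-1}$, and the argument repeats. ∎

When $\kappa>2$, inequality $(16)_k$ no longer gives $(15)_k$ for pairs with $t>X$. We must instead use the fact that a large $t$ leaves too much to do after a tie.

**Lemma 3:** If $Q(t/2,t/2)$ is $(k+2)$-solvable, there is a $k$-admissible pair $(X',t')$ for which one of the following holds:

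(i) $t=2X'+\kappa t'$;

(ii) $t=X'+\kappa t'+e$ for some $e\ge0$, and $P(C,e)$ is $(k+1)$-solvable, where $C=(1+\theta)t/2-\theta e\ge e$.

**Proof:** Put $h=t/2$. By Lemma 2(b) we can write $h=\kappa p+e$ so that $P(h+p,e)$ and $Q(h,p)$ are $(k+1)$-solvable. Apply Lemma 2(b) again, to $Q(h,p)$.

If the leg divided is $p$, then $P(h,0)$ is $k$-solvable, and (i) holds with the pair $(h,0)$.

Otherwise $h=\kappa q+f$, where $P(p+q,f)$ and all $Q(p+w,q-w)$ with $0\le w\le q$ are $k$-solvable. If $q<p$, decreasing $p$ to $q$ shows that $(f,2q)$ is $k$-admissible, and this pair satisfies (i). If $q\ge p$, the choice $w=(q-p)/2$ shows that $(f,p+q)$ is $k$-admissible. This pair satisfies (ii), with $C=h+p$. ∎

**Theorem 2:** Let $1<K<3$. No deterministic strategy with $n$ evaluations, even one exempt from (3), can guarantee a unit final interval from a starting interval longer than $U_n+(\kappa-1)U_{n-1}$. For $0<\delta\le1/4$, relation (6) holds.

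**Proof:** Lemma 1 with $u_0=1-\delta$, together with (10), gives the right-hand inequality of (6). For the rest of the proof take $u_0=1$. Then $L_{n-1}=U_n+(\kappa-1)U_{n-1}$, and

$$L_0,\dots,L_5=1,\quad \kappa,\quad 2\kappa,\quad \kappa^2+2\kappa,\quad 3\kappa^2+2\kappa,\quad \kappa^3+5\kappa^2+2\kappa .$$

Every ratio $L_{j+1}/L_j$ lies in $[2,\kappa]$, because $\rho\mapsto1+\kappa/\rho$ maps this interval into itself. Define

$$(18)\quad g=\kappa+2-2\theta^2,\qquad gM_j=\kappa L_j+\theta(1-\theta)L_{j+2},\qquad \kappa T_{j+1}=L_{j+2}-2M_j .$$

These numbers satisfy

$$(19)\quad(\kappa+1-\theta)T_{j+1}=(\kappa-2\theta)M_j+L_{j+1},$$

$$(20)\quad M_j+M_{j+2}=L_{j+2}+L_j/g,$$

$$(21)\quad T_{j+1}\ge L_j .$$

Indeed, on substituting for $T_{j+1}$ and using $L_{j+2}=L_{j+1}+\kappa L_j$, (19) reduces to the definition of $M_j$. Equation (20) follows from $L_{j+4}=(2\kappa+1)L_{j+2}-\kappa^2L_j$. Inequality (21) is equivalent to $2M_j\le L_{j+1}$, which holds because

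$$2gM_j=2(\kappa+1-\theta)L_j+2\theta(1-\theta)L_{j+1}\le(\kappa+1+\theta-2\theta^2)L_{j+1}\le gL_{j+1}.$$

Direct substitution also gives

$$(22)\quad M_2=\kappa+\frac{\kappa^2}{\kappa+1}+\frac1{(\kappa+1)g},\qquad M_3=\kappa^2+\kappa+\frac{2\kappa-1}{g}>\kappa^2+\kappa+\frac12 .$$

We prove by induction on $k$ that every $k$-admissible pair $(X,t)$ satisfies $(15)_k$ and, when $k\ge1$,

$$(23)_k\quad X+\kappa t\le M_{k+1}.$$

It will follow that every $k$-solvable $P(A,B)$ has $A+B\le L_k$. The reduction used for (13) then proves the theorem, with or without spacing.

At each stage $k\ge1$, the preceding stage gives $(16)_k$ for all $k$-solvable positions $P(A,B)$. This already supplies the first part of $(15)_k$, and also the second part if $t\le X$.

For $k=0$ we have $X+t\le1$, so $2X+\kappa t\le\kappa=L_1$. Relation (14) then shows that every $1$-solvable $P(A,B)$ satisfies

$$(24)\quad\max\{A,B\}+(\kappa-1)\min\{A,B\}\le\kappa .$$

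For $k=1$, Lemma 2(b) applied to $Q(t/2,t/2)$ gives $t/2=\kappa p+e$ with $t/2+p+e\le1$. Since $p+e\ge\theta t/2$, we obtain $t\le2\kappa/(\kappa+1)$. If $t>X$, then (24) yields

$$2X+\kappa t\le\frac{2\kappa+(\kappa-2)(\kappa+1)t}{\kappa-1}\le2\kappa=L_2 .$$

Thus $(15)_1$ holds in all cases. Consequently $X+\kappa t\le(L_2+\kappa t)/2\le\kappa+\kappa^2/(\kappa+1)$, and (22) gives $(23)_1$.

For $k=2$ we have $X+t\le2\kappa$. If $t\le\kappa$, this gives $2X+\kappa t\le\kappa^2+2\kappa$ and $X+\kappa t\le\kappa^2+\kappa$, as required.

Suppose instead that $t>\kappa$, so that $t>X$. Apply Lemma 3. Its pair $(X',t')$ is $0$-admissible, so both $2X'+\kappa t'$ and $X'+\kappa t'$ are at most $\kappa$. Hence (ii) holds with $e\ge t-\kappa$. Applying (24) to $P(C,e)$ gives

$$(1+\theta)t/2+(\kappa-1-\theta)(t-\kappa)\le\kappa ,$$

and therefore

$$t-\kappa\le\frac{\kappa-1}{2\kappa-1-\theta}\le\frac12 .$$

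By (14) there is a $1$-admissible pair $(X_1,t_1)$ with $X\le X_1$ and $t\le X_1+\kappa t_1$. We claim that

$$(25)\quad X+(\kappa-1)t\le\kappa^2 .$$

If $t_1\le X_1$, the left side is at most $\kappa\bigl(X_1+(\kappa-1)t_1\bigr)$, which is at most $\kappa^2$ by (24). If $t_1>X_1$, then (24) gives $X_1\le1$, and the left side is at most $1+(\kappa-1)(\kappa+1)=\kappa^2$. From (25) we obtain

$$2X+\kappa t\le2\kappa^2-(\kappa-2)t\le L_3,\qquad X+\kappa t\le\kappa^2+t\le M_3 ,$$

which completes this stage.

Now let $k\ge3$. We first show that $t\le T_k$. Apply Lemma 3, whose pair is now $(k-2)$-admissible. In case (i), $(15)_{k-2}$ and (21) give $t\le L_{k-1}\le T_k$. In case (ii), $(23)_{k-2}$ gives $e\ge t-M_{k-1}$, while $(16)_{k-1}$ applied to $P(C,e)$ gives

$$(1+\theta)t+(\kappa-2\theta)e\le L_k .$$

Hence $(\kappa+1-\theta)t\le(\kappa-2\theta)M_{k-1}+L_k$, and (19) yields $t\le T_k$.

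If $t>X$, two applications of (14) give a $(k-1)$-admissible pair $(X_1,t_1)$ and a $(k-2)$-admissible pair $(X_2,t_2)$ with

$$X\le X_1\le X_2+\kappa t_2\le M_{k-1}.$$

By (18), $2X+\kappa t\le2M_{k-1}+\kappa T_k=L_{k+1}$. Thus $(15)_k$ holds in all cases. Finally, (18) and (20) give

$$X+\kappa t\le\tfrac12(L_{k+1}+\kappa T_k)=L_{k+1}-M_{k-1}\le M_{k+1},$$

which is $(23)_k$. ∎

As $K\to\infty$, formula (5) tends to $F_{n+1}-F_{n-1}\delta$. A strategy that is told only a lower bound on the slope, or only an upper bound, must work for every $K$. It therefore cannot start from a longer interval than that of Avriel and Wilde, even with exact readings. The two bounds together replace the golden ratio by $\lambda$, and no deterministic strategy achieves a larger rate. At $K=3$ the optimum is exactly $2^{n-1}$ for every $\delta\le1/4$. We have not determined where $D_n$ lies within the narrow range (6) for positive $\delta$, nor its value for $\delta>1/4$.

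**ACKNOWLEDGEMENT**

The symmetric rule, the spacing condition, and the normalization to a unit final interval come from [2,3]. Induction over positions with one evaluation already placed goes back to [1] and is developed in [5]. The idea of trimming the interval with lines drawn through the readings appears in [4–7].
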